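\documentclass[10pt]{llncs}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\SEQUENCE}{\mbox{\sc Sequence}}
\newcommand{\GENSEQUENCE}{\mbox{\sc Gen-Sequence}}
\newcommand{\AMONG}{\mbox{\sc Among}}
\newcommand{\Fix}{\mbox{\sc Fix}}
\newcommand{\Filter}{\mbox{\sc Filter}}
\begin{document}

\title{Propagating the SEQUENCE Constraint without Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Maher, Narodytska, Quimper and
Walsh that domain consistency on a \SEQUENCE\ constraint over $n$
Boolean variables costs $O(n^2)$ time down a branch of the search tree.
The proof uses no linear programs, flows or shortest paths. We store the
cumulative sums of one solution. Either the value of a variable is
forced, or it can be changed by adding one to a set of sums found by a
single graph search. The same argument gives $O(n^2+nm)$ time down a
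branch for the generalized \SEQUENCE\ constraint with $m$ arbitrary
windows, where Maher {\it et al.} obtained $O(n^2\log n+nm)$.
\end{abstract}

\section{Introduction}

Many propagators for global constraints follow a scheme due to
R\'egin~\cite{Regin94,Regin96}. They store one solution, repair it when a
domain shrinks, and read the unsupported values off the strongly
connected components of a graph. The stored solution is usually a
matching or a flow. Maher, Narodytska, Quimper and Walsh~\cite{MNQW}
brought the \SEQUENCE\ constraint into this scheme by transforming an
integer linear program into a flow network. Their main result is that
domain consistency can be maintained in $O(n)$ time for each variable
that is fixed, and in $O(n^2)$ time down a whole branch.

In this paper, we prove that result directly from the inequalities that
define the constraint. A 0/1 variable can only change by one, and an
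integer inequality with any slack survives a change by one. Hence only
the inequalities without slack matter. One elementary lemma about them
justifies both the repair and the pruning, and a formula supplies the
first solution. The only algorithms that the proof needs are graph search
and strongly connected components.

The complete proof is in Section~\ref{s:prop}. We then recover the bounds
of~\cite{MNQW} on the first call to the propagator, and extend the
propagator to arbitrary windows.

\section{Background}

Each variable has a finite domain. A \emph{support} of a constraint gives
every variable a value from its domain so that the constraint holds.
Enforcing \emph{domain consistency} (\emph{DC}) means deleting exactly
the values that occur in no support, or failing if there is no support.
The time \emph{down a branch} is the total time, including
initialization, to enforce \emph{DC} at the root of the search tree and
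again after each of a series of domain reductions. Operations on integers
of $O(\log n)$ bits take constant time.

Two nodes of a directed graph lie in the same \emph{strongly connected
component} (SCC) iff each is reachable from the other. Every node is
reachable from itself. Depth-first search finds the nodes reachable from
a given node, and also finds all SCCs, in time linear in the number of
nodes and edges~\cite{Tarjan}.

\section{The \SEQUENCE\ Constraint}

Let $X_1,\ldots,X_n$ be distinct variables, and take integers
$1\le k\le n$ and $0\le l\le u\le k$. A \emph{window} is a block of $k$
consecutive variables. The constraint
$\SEQUENCE(l,u,k,[X_1,\ldots,X_n],v)$ of Beldiceanu and
Contejean~\cite{BC94} requires every window to have between $l$ and $u$
variables with a value in the set $v$. Only the truth values of the
statements $X_i\in v$ matter, and a value has a support iff the
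corresponding truth value has one. As in~\cite{MNQW}, we therefore work
with 0/1 variables and $v=\{1\}$, and state all running times for this
form. We write $[a_i,b_i]$ for the domain of $X_i$. The variable is
\emph{free} if $a_i<b_i$ and \emph{fixed} otherwise.

Van Hoeve {\it et al.}~\cite{HPRS} enforced \emph{DC} in $O(n^3)$ time by
pushing up cumulative sums until they describe a support. Brand
{\it et al.}~\cite{Brand} posted difference constraints on these sums.
With the incremental shortest path algorithm of Cotton and
Maler~\cite{CM}, they obtained $O(n^2\log n)$ time down a branch. Maher
{\it et al.}~\cite{MNQW} removed the logarithm by moving to flows.
Dalmau~\cite{Dalmau} extended their construction to other conjunctions of
\AMONG\ constraints. For \SEQUENCE, his network is essentially theirs.

We return to the encoding of~\cite{HPRS,Brand} and apply two known ideas
about difference constraints. The first is that cycles of inequalities
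without slack reveal implied equalities. Tsamardinos
{\it et al.}~\cite{TMM} and Lahiri and Musuvathi~\cite{LM} compute SCCs
for this purpose. The second is to shift a set closed under reachability
by one unit. This step appears in Goldberg's scaling
algorithm~\cite{Goldberg}, and is the unit case of the incremental repair
in~\cite{RSJM,CM}. Our contribution is the observation that, for 0/1
variables, these two steps already make up a complete propagator with the
running time of the flow-based one.

\section{A Reachability-Based Propagator for the \SEQUENCE\ Constraint}
\label{s:prop}

Put $X_i=S_i-S_{i-1}$, where $S_0,\ldots,S_n$ are integers. We do not
require $S_0=0$. The domains and the windows become
\begin{equation}\label{e:sys}
a_i\le S_i-S_{i-1}\le b_i\quad(1\le i\le n),\qquad
l\le S_j-S_{j-k}\le u\quad(k\le j\le n).
\end{equation}
We call an integer solution $S$ of~(\ref{e:sys}) a \emph{labelling}. Its
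differences $x_i=S_i-S_{i-1}$ form a support, and every support arises in
this way. When all variables are free,
\begin{equation}\label{e:start}
P_i=\lfloor il/k\rfloor\qquad(0\le i\le n)
\end{equation}
is a labelling, because $P_i-P_{i-1}\in\{0,1\}$ and $P_j-P_{j-k}=l$.

System~(\ref{e:sys}) consists of at most $4n$ inequalities of the form
$S_q-S_p\ge c$ with $c$ an integer. We draw each as an edge $p\to q$ on
the nodes $0,\ldots,n$. Given a labelling $S$, the edge is \emph{tight}
if $S_q-S_p=c$, and $G_S$ is the graph of tight edges. Of the two edges
that express the domain of a free variable $X_i$, exactly one is tight.
It is $i-1\to i$ if $x_i=0$, and $i\to i-1$ if $x_i=1$.

As a running example, take $n=7$, $k=5$, $l=2$ and $u=3$, as
in~\cite{HPRS}. The labelling $P=(0,0,0,1,1,2,2,2)$ gives the support
$0010100$. To obtain $X_1=1$, we try to add one to $S_1$. The tight edges
$1\to2$, $1\to6$ and $2\to7$ oblige us to raise $S_2$, $S_6$ and $S_7$
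too. Nothing else has to move, and we arrive at the support $1000110$.
This procedure succeeds whenever the variable can change at all.

\begin{lemma}\label{l:main}
Let $S$ be a labelling, $X_i$ a free variable, and $p\to q$ its tight
edge. Let $R$ be the set of nodes reachable from $q$ in $G_S$.
\begin{enumerate}
\item[(a)] If $p\in R$, then $X_i=x_i$ in every support.
\item[(b)] If $p\notin R$, then adding one to $S_r$ for all $r\in R$
gives a labelling with $X_i=1-x_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $T$ be any labelling. Every edge $r\to s$ of $G_S$ has
$T_s-T_r\ge S_s-S_r$, so $T-S$ never decreases along an edge of $G_S$.
It is therefore constant on a cycle through $p\to q$. As
$\{p,q\}=\{i-1,i\}$, we get $T_i-T_{i-1}=x_i$.

(b) The left side of an inequality $S_s-S_r\ge c$ decreases only if
$r\in R$ and $s\notin R$, and then by one. By the definition of $R$, such
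an edge was not tight. Its slack was thus at least one, and the
inequality still holds. Finally, $S_q$ changes and $S_p$ does not, so
$X_i$ takes its other value. \qed
\end{proof}

The propagator stores the bounds $a_i,b_i$ and one labelling $S$. It has
two operations.
\begin{itemize}
\item $\Fix(i,d)$ assigns the value $d$ to a free variable $X_i$. If
$x_i\ne d$, compute $R$ as in Lemma~\ref{l:main}, fail in case~(a), and
add one to $S$ on $R$ in case~(b). Unless it has failed, the operation
ends by setting $a_i=b_i=d$.
\item \Filter\ computes the SCCs of $G_S$. It sets $a_i=b_i=x_i$ for
every free variable $X_i$ such that $i-1$ and $i$ lie in the same SCC.
\end{itemize}
We start with all variables free and $S=P$. At the root, and whenever the
solver has fixed further variables, we call \Fix\ for each newly fixed
variable and then call \Filter. In the example, fixing $X_1=1$, $X_2=1$
and $X_6=0$ proceeds as follows.
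\[
\begin{array}{l@{\qquad}l@{\qquad}l@{\qquad}l}
\mbox{operation} & R & S & \mbox{support}\\ \hline
\mbox{start} & & (0,0,0,1,1,2,2,2) & 0010100\\
\Fix(1,1) & \{1,2,6,7\} & (0,1,1,1,1,2,3,3) & 1000110\\
\Fix(2,1) & \{2,3,4,7\} & (0,1,2,2,2,2,3,4) & 1100011\\
\Fix(6,0) & \{5\} & (0,1,2,2,2,3,3,4) & 1100101
\end{array}
\]
Now $0\to1\to2\to7\to6\to5\to0$ is a cycle of $G_S$, and \Filter\ deduces
$X_7=1$.

\begin{theorem}\label{t:main}
On a \SEQUENCE\ constraint over $n$ Boolean variables, the propagator
enforces DC in $O(n)$ time for initialization plus $O(n)$ time for each
variable fixed. It thus takes $O(n^2)$ time down a branch of the search
tree.
\end{theorem}
\begin{proof}
By~(\ref{e:start}) and Lemma~\ref{l:main}, $S$ is always a labelling for
the stored bounds, and $\Fix(i,d)$ fails iff no support has $X_i=d$. Each
value $x_i$ is supported by $S$. By Lemma~\ref{l:main}, the other value
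of a free variable $X_i$ has no support iff $p\in R$, that is, iff $i-1$
and $i$ lie in the same SCC. So \Filter\ deletes exactly the unsupported
values. This leaves the set of supports unchanged, and one pass suffices.

Computing $P$ takes $O(n)$ time. So does each operation, since $G_S$ has
$n+1$ nodes and at most $4n$ edges and can be rebuilt from $S$.
(Subtracting $S_0$ from all labels after each change keeps them in
$[0,n]$.) A variable is fixed at most once on a branch, so there are at
most $n$ calls to \Fix\ and $n+1$ calls to \Filter. \qed
\end{proof}

Backtracking only relaxes~(\ref{e:sys}). As usual with difference
constraints (see~\cite{KDSS}), the labelling need not be restored.

\section{Comparison with the Flow-Based Propagator}

The proof in~\cite{MNQW} adds slack variables, turns the resulting matrix
into a network matrix, and runs an integral maximum flow algorithm. It
then appeals to R\'egin's criterion on the residual graph, which rests on
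decomposing the difference of two flows into cycles.
Formula~(\ref{e:start}) and Lemma~\ref{l:main} replace all of these
steps. We now check that the by-products of the flow-based proof are not
lost. Theorem~\ref{t:main} does not depend on this section.

\subsection{The First Call}

Let $f=(n-k)(u-l)+u$. The first call to the flow-based propagator needs
up to $f$ augmentations of $O(n)$ time each, or
$O(n^{3/2}\log n\log u)$ time with Goldberg and Rao's flow algorithm. Our
propagator meets the first bound if its calls are suitably ordered. For
the second bound we too use an outside algorithm, that of
Goldberg~\cite{Goldberg}. Given a strongly connected graph $(V,E)$ with
integer edge lengths at least $-N$, where $N\ge2$, it returns a negative
cycle or the distances from a given node in $O(|V|^{1/2}|E|\log N)$ time.

\begin{theorem}\label{t:root}
On a \SEQUENCE\ constraint over $n$ Boolean variables, the first call can
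be made in $O(n(f+1))$ time, or in $O(n^{3/2})$ time using Goldberg's
algorithm.
\end{theorem}
\begin{proof}
First fix the variables whose required value agrees with $P$. These
calls, like all calls to \Fix\ that do not compute $R$, take constant
time. At most one call fails, so it is enough to show that $O(f)$ calls
change $S$. Each such call is at a position where the initial support and
the last stored support differ. These two supports differ in at most $2u$
positions of any window. If $k>n/2$, two windows cover all positions,
giving at most $4u$ such calls. If $u=l$, every support has period $k$,
so at most one call per residue class modulo $k$ changes $S$, giving at
most $2u$. In the remaining case $f\ge n/2$, and there are at most
$n\le2f$ calls in all.

For the second bound, write~(\ref{e:sys}) with the actual domains at the
root. Give the edge of $S_q-S_p\ge c$ the length $P_q-P_p-c$, which is at
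least $-1$. On a negative cycle the constants $c$ have a positive sum, so
adding up its inequalities shows that there is no labelling. If there is
no such cycle, the distances $\delta$ from node $0$ satisfy
$\delta_q\le\delta_p+P_q-P_p-c$. Hence $P-\delta$ is a labelling, and we
finish with \Filter. \qed
\end{proof}

\subsection{The Network}

For completeness, we verify the network of~\cite[Theorem~1]{MNQW}
directly. This is their construction read in terms of cuts. Let
$w=n-k+1$, and let $W_j$ be the sum of the $j$th window. Give nodes
$1,\ldots,2w+1$ the supplies $l,\,u-l,\,l-u,\ldots,u-l,\,-u$, each imposed
by one edge of prescribed flow from a source or to a sink. Let $X_i$ be
an edge from $2\max(i-k,0)+1$ to $2\min(i,w)+1$ with flow in $[a_i,b_i]$.
For $1\le j\le w$, add edges $Y_j$ from $2j$ to $2j-1$ and $Z_j$ from
$2j$ to $2j+1$, with flow in $[0,u]$.

Flow is conserved at every node iff it is conserved on every set
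$\{1,\ldots,h\}$. For $h=2j-1$ and $h=2j$, the edge $X_i$ leaves this set
iff $j\le i\le j+k-1$, so the conditions are $W_j-Y_j=l$ and $W_j+Z_j=u$.
For $h=2w+1$ the condition is $0=0$. Thus the feasible integer flows
correspond one-to-one to the supports. There are $2n-2k+5$ nodes and
$5n-4k+5$ edges, and the flow has value $l+w(u-l)=f$.

\section{Generalized \SEQUENCE\ Constraint}

The \GENSEQUENCE\ constraint~\cite{HPRS} has $m$ windows. Each is an
arbitrary block of consecutive variables with its own integer bounds,
which we may take to lie in $[0,n]$. The flow-based propagator applies
only if the constraint matrix is equivalent to a network matrix. For the
general case, Maher {\it et al.}~\cite{MNQW} use shortest paths and
obtain $O(n^2\log n+nm)$ time down a branch. We need no such distinction.

\begin{theorem}\label{t:gen}
On a \GENSEQUENCE\ constraint with $n$ Boolean variables and $m$ windows,
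DC can be enforced in $O(n^2+nm)$ time down a branch of the search tree.
After the first call, each variable fixed costs $O(n+m)$ time.
\end{theorem}
\begin{proof}
A window $X_{p+1},\ldots,X_q$ bounds $S_q-S_p$ from both sides, so we
have $2n+2m$ inequalities of the same form as before. Give each edge the
length $-c$. In $O(n(n+m))$ time, the Bellman--Ford
algorithm~\cite{CLRS} finds a negative cycle or the distances $\delta$
from node $0$. In the first case, the inequalities on the cycle add up to
a contradiction. In the second, $\delta_q\le\delta_p-c$ on every edge, so
$-\delta$ is a labelling, and we call \Filter. Lemma~\ref{l:main} makes
no use of the positions or bounds of the windows. We therefore continue
as in Theorem~\ref{t:main}, with at most $2n+1$ operations of $O(n+m)$
time each. \qed
\end{proof}

\section{Conclusion}

We have shown that the $O(n^2)$ bound for domain consistency on
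\SEQUENCE\ down a branch follows from one fact about cumulative sums. The
tight edge of a free variable either lies on a tight cycle, which forces
the variable, or can be loosened by raising everything that its head
reaches. The same fact gives $O(n^2+nm)$ time for \GENSEQUENCE. This is
quadratic whenever $m=O(n)$, with or without a flow representation. The
argument relies on hard constraints over 0/1 variables, and we make no
claim about the soft and sliding sum constraints also studied
in~\cite{MNQW}. We have not compared the propagators experimentally.

\end{document}
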